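# Distributionally Robust Learning with Stale Losses Requires a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardness weighted sampling turns stochastic gradient descent (SGD) into a method for Distributionally Robust Optimization (DRO) by drawing examples according to the losses they had when they were last seen. The sampler is defined for any $\phi$-divergence, and with exact losses every divergence works. We ask which divergences still work with stale losses, at a learning rate that does not depend on the range of the losses. We prove that this happens if and only if $\phi(z)$ grows at least like $\log(1/z)$ as $z\to0$.

The Kullback–Leibler (KL) divergence, which gives the usual softmax sampler, fails this test. On a convex problem with five examples, its iterates almost surely spend a vanishing fraction of the time in any bounded set, and with positive probability they spiral to infinity at linear speed. This holds for every constant learning rate, batch size and initialization, with or without clipped importance weights. In contrast, with the reverse KL divergence the stale sampler satisfies the standard SGD guarantee of the exact sampler up to a factor of four and a lower-order term. No bound on the losses and no additional forward pass is needed.

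## 1 Introduction

A model with a small average loss can still fail on rare cases. DRO addresses this by optimizing against an adversarial reweighting of the training set, penalized by a $\phi$-divergence. The optimal weights depend on the current loss of every example, which is too expensive to compute at each iteration. Fidon et al. (2022) therefore store the last observed loss of each example and sample from the weights of this *stale* vector.

This creates a feedback loop. An example that once looked easy is rarely drawn, so the sampler is slow to notice that it has become hard. Fidon et al. control the loop by assuming bounded losses and a lower bound $\alpha$ on the sampling probabilities. Their learning rate scales as $\alpha^3$, and for the softmax sampler $\alpha$ can be exponentially small in the range of the losses. SGD with exact weights needs no such restriction. It is natural to ask whether the restriction comes from the proof, from staleness itself, or from the choice of divergence.

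In this work, we show that the divergence decides. The relevant quantity is
$$\kappa=\lim_{z\downarrow0}z\,|\phi'(z)|=\lim_{z\downarrow0}\frac{\phi(z)}{\log(1/z)}.$$
If $\kappa>0$, a learning rate independent of the range works for all smooth Lipschitz losses. If $\kappa=0$, no such learning rate exists, even for convex nonnegative losses. For the softmax sampler the failure is permanent: the iterates enter an expanding cycle in which examples are forgotten and relearned. For the reverse KL divergence, which lies on the boundary with $\kappa=1$, we prove that the stale sampling distribution tracks the exact one under any optimizer that takes small steps.

### 1.1 Main Mathematical Notations

- $\ell=(\ell_i)_{i=1}^n$ are the per-example losses, as functions of $\theta\in\mathbb R^d$.
- $\Delta_n$ is the probability simplex and $\|\cdot\|$ is the Euclidean norm.
- $\beta>0$ is the robustness parameter, $\eta>0$ the learning rate and $b$ the batch size.
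- $L^t$ is the stale loss vector at iteration $t$, and $e^t=\ell(\theta_t)-L^t$ is its error.
- $a_i^t$ is the *age* of entry $i$: the number of iterations since it was computed, so that $L_i^t=\ell_i(\theta_{t-a_i^t})$.

## 2 Related Works

The closest result is the theorem of Fidon et al. (2022) for over-parameterized ReLU networks. Our counterexamples do not contradict it, because its learning rate depends on $\alpha$. They show that a softmax guarantee for general convex losses must depend on the range. To our knowledge, neither a divergence theorem for this sampler nor a range-free guarantee was known.

Stale priorities are also used in experience replay (Schaul et al., 2016) and online batch selection (Loshchilov and Hutter, 2016). Pan et al. (2022) show experimentally that they can harm training, and Coleman (2026) observes divergence of asynchronous greedy Kaczmarz methods. Jiang et al. (2021) mitigate staleness by mixing in a distribution based on age.

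Prospect (Mehta et al., 2024a) and DRAGO (Mehta et al., 2024b) keep tables of stale losses and converge linearly on strongly convex DRO problems. They refresh their tables uniformly or cyclically, so the feedback loop is absent. Other solvers use separate dual updates (Namkoong and Duchi, 2016) or full passes over the data (Carmon and Hausler, 2022). Our question concerns plain SGD, when the examples it trains on are its only source of information.

We borrow several ideas. The bound on the average age in Appendix C is the relation between delay and concurrency of Koloskova et al. (2022). The reverse KL weights are a form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Revisiting an option before it can close its gap is a principle from slowly varying bandits (Slivkins and Upfal, 2008). Our spiral resembles the expanding cycles of unstable queueing networks (Rybko and Stolyar, 1992).

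## 3 Methods

### 3.1 Background: DRO with a $\phi$-divergence

Throughout, $\phi:(0,\infty)\to\mathbb R$ is twice continuously differentiable, $\phi(1)=\phi'(1)=0$, and $\rho_n:=\inf_{(0,n]}\phi''>0$ for every $n$. We allow $\phi(0):=\lim_{z\downarrow0}\phi(z)$ to be infinite. We call $\phi$ *steep* if $\phi'(0+)=-\infty$.

We assume that $\kappa=\lim_{z\downarrow0}z|\phi'(z)|$ exists in $[0,\infty]$. If $\phi(0)<\infty$, as for all divergences of Fidon et al., this is automatic and $\kappa=0$, because $z|\phi'(z)|\le\phi(0)-\phi(z)$ for $z\le1$.

| Divergence | $\phi(z)$ | $\kappa$ |
|---|---|---|
| Pearson $\chi^2$ | $(z-1)^2/2$ | $0$ |
| KL (softmax) | $z\log z-z+1$ | $0$ |
| Hellinger | $2(\sqrt z-1)^2$ | $0$ |
| Reverse KL | $z-1-\log z$ | $1$ |
| Jeffreys | $(z-1)\log z$ | $1$ |
| Neyman $\chi^2$ | $(z-1)^2/(2z)$ | $\infty$ |

The distributionally robust loss is $F(\theta)=R(\ell(\theta))$, where
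$$R(L)=\max_{q\in\Delta_n}\Big(\langle q,L\rangle-\frac1{n\beta}\sum_i\phi(nq_i)\Big).$$
Let $\psi$ be the inverse of $\phi'$, extended by zero below $\phi'(0+)$. By the KKT conditions, the unique maximizer is
$$\bar p_i(L)=\tfrac1n\,\psi\big(\beta(L_i-\lambda)\big),\tag{1}$$
where $\lambda$ normalizes the sum. Danskin's theorem gives $\nabla F(\theta)=\sum_i\bar p_i(\ell(\theta))\nabla\ell_i(\theta)$.

We call the losses $(G,M)$-*regular* if each $\ell_i$ is $G$-Lipschitz with an $M$-Lipschitz gradient, and $F_0:=F(\theta_0)-\inf F$ is finite.

### 3.2 Hardness Weighted Sampling with a Stale Loss Vector

**Algorithm 1** (Fidon et al., 2022, for a general $\phi$). Set $L^0=\ell(\theta_0)$. For $t=0,1,\dots$:

1. Draw a batch $I_t$ of $b$ independent indices from $p^t=\bar p(L^t)$.
2. Set $L_i^{t+1}=\ell_i(\theta_t)$ for $i\in I_t$, and keep the other entries.
3. Set $\theta_{t+1}=\theta_t-\frac\eta b\sum_{i\in I_t}w_{t,i}\nabla\ell_i(\theta_t)$.

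Sums over $I_t$ count repetitions. Unless stated otherwise, $w_{t,i}=1$.

The *exact sampler* draws from $q^t=\bar p(\ell(\theta_t))$ instead. For regular losses, $\nabla F$ is $\Lambda$-Lipschitz with $\Lambda=M+\beta G^2/\rho_n$. For the reverse KL divergence we can and do take $\Lambda=M+n\beta G^2$ (Appendix A). The exact sampler is ordinary SGD on $F$, so it satisfies the classical bound (Ghadimi and Lan, 2013)
$$\mathcal G_T:=\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2F_0}{\eta T}+\eta\Lambda G^2.\tag{2}$$

**Definition.** $\phi$ *tolerates stale losses* if for all $n,b,\beta,G,M$ and $\epsilon>0$ there is an $\eta>0$ such that Algorithm 1 satisfies $\limsup_T\mathcal G_T\le\epsilon$ for all $(G,M)$-regular losses and all $\theta_0$.

No rate is required. By (2), the exact sampler meets this requirement for every $\phi$.

### 3.3 Overview of Theoretical Results

#### 3.3.1 Characterization of the Divergences that Tolerate Stale Losses

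**Theorem 1.** *$\phi$ tolerates stale losses if and only if $\kappa>0$. When $\kappa=0$, it fails even for convex nonnegative losses with $n\le5$ and $d\le4$.*

The proof is in Appendix E. For intuition, take $b=1$ and an example whose stale loss is a large amount $g$ below the maximum. It waits about $n/\psi(-\beta g)$ iterations to be drawn, while its true loss can close the gap in $g/(\eta G^2)$ iterations. As $g\to\infty$, the ratio of the second time to the first tends to $\kappa/(n\beta\eta G^2)$. This explains a single overshoot when $\kappa=0$. The next result shows that overshoots can sustain and amplify one another.

#### 3.3.2 Divergence at Every Learning Rate without a Barrier

Let $\varepsilon_0\in(0,1)$ be the absolute constant of Lemma 9. For $k\in\mathbb Z/5$, put
$$u_k=\big(\cos\tfrac{2\pi k}5,\ \sin\tfrac{2\pi k}5\big),\qquad z_k=\big(u_k,\ \tfrac{\varepsilon_0}2u_{2k}\big)\in\mathbb R^4.$$
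We consider the *linear* losses $\ell_k(\theta)=-\langle z_k,\theta\rangle$ and the *logistic* losses at scale $s\ge1$,
$$\ell_k(\theta)=2s\log\big(1+e^{-\langle z_k,\theta\rangle/s}\big).$$
Both families are convex and $(3,1)$-regular. In both, $F$ is minimized at $0$ and grows linearly at infinity.

**Theorem 2.** *Let $\phi$ be steep. Let the weights $w_{t,i}\in[w_{\min},w_{\max}]\subset(0,\infty)$ be any functions of the batches drawn up to time $t$. Assume $4b\kappa<\varepsilon_0\beta\eta w_{\min}$, which always holds if $\kappa=0$. Then, for every $\theta_0$ and every $r>0$:*

1. *For the linear losses, almost surely $\frac1T\#\{t<T:\|\theta_t\|\le r\}\to0$.*
2. *For the logistic losses, $\displaystyle\lim_{s\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb P(\|\theta_t\|\le r)=0$.*
3. *For the linear losses, if $\phi(0)<\infty$, then $\liminf_t\|\theta_t\|/t>0$ with positive probability. For the KL divergence, $\|\theta_t\|\to\infty$ with positive probability even if $\eta$ is replaced by $\eta(t+1)^{-a}$ with $0<a<1$.*

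The proof is in Appendix B. The theorem covers the clipped importance weights recommended by Fidon et al.

After rescaling $\theta$, part 2 describes ordinary logistic regression on five fixed points, with robustness parameter $2s\beta$ and learning rate $2\eta/s$. Thus no learning rate inversely proportional to the robustness parameter is safe for the softmax sampler, although this scaling suffices in (2).

The training curve does not reveal the failure. For the linear losses with $b=1$ and unit weights,
$$\|\theta_{t+1}\|^2=\|\theta_t\|^2-2\eta\,\ell_{I_t}(\theta_t)+\eta^2\|z_0\|^2.$$
When $\|\theta_t\|$ grows linearly, the mean observed loss therefore tends to $-\infty$ while $F(\theta_t)\to+\infty$.

Separable data do not prevent the spiral either.

**Corollary 3.** *Let $\phi$ be steep with $\phi(0)<\infty$. There are five linearly separable points in $\mathbb R^3$ with the following property. For all $\eta,\beta,b,\theta_0$, with positive probability, Algorithm 1 with the linear loss misclassifies a point at every sufficiently late iteration.*

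#### 3.3.3 Convergence with a Barrier

For $r\in(0,1)$, define
$$\omega(r)=\inf\big\{x\,|\phi'(y)-\phi'(x)|:\ x,y\in(0,n],\ |x-y|\ge r\big\}.$$

**Theorem 4.** *If $\kappa>0$, then $\omega(r)>0$. For all $(G,M)$-regular losses and all $\eta,b,T,r$, Algorithm 1 satisfies*
$$\mathcal G_T\le\frac{2F_0}{\eta T}+\eta\Lambda G^2+4G^2\Big(r^2+\frac{n^2\beta\eta G^2}{\omega(r)}\Big).$$

The proof is in Appendix C.

#### 3.3.4 The Reverse KL Sampler Matches the Exact Sampler

For the reverse KL divergence, (1) reads
$$\bar p_i(L)=\frac1{n\,(1+\beta(\lambda-L_i))}.\tag{3}$$
The next theorem concerns the sampler alone. It requires neither smoothness nor a particular update rule.

**Theorem 5.** *Use (3), and replace step 3 by any update such that $\|\ell(\theta_{t+1})-\ell(\theta_t)\|_\infty\le\delta$. Let $K\ge1$ and assume $40K^2n\beta\delta\le1$. With probability at least $1-nTe^{-K}$, for all $t\le T$ and all $i$,*
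$$p_i^ta_i^t\le5K\qquad\text{and}\qquad\|p^t-q^t\|_1\le10Kn\beta\delta.$$

**Corollary 6.** *Use (3), let $K=\log(4nT^2)$, and let $\eta\le(40K^2n\beta G^2)^{-1}$.*

1. *For $(G,M)$-regular losses,*
$$\mathcal G_T\le\frac{2F_0}{\eta T}+4\eta\Lambda G^2+\frac{G^2}T.$$
2. *Suppose the losses are convex and $G$-Lipschitz, and the iterates start in and are projected onto a compact convex set of diameter $D$. Let $\Phi=\max_i\ell_i$. The average iterate satisfies*
$$\mathbb E\,\Phi(\bar\theta_T)-\min\Phi\le\frac{D^2}{2\eta T}+\frac{\eta G^2}2+\frac2\beta+\frac{GD}{2T}.$$
*This is $O(KGD\sqrt{n/T})$ for $\eta=D/(KG\sqrt{nT})$ and $\beta=(40K^2n\eta G^2)^{-1}$.*

The proofs are in Appendix D. The restriction on $\eta$ is mild, since (2) improves on the trivial bound $G^2$ only if $\eta<1/(n\beta G^2)$. Some restriction is necessary: by Theorem 2, this sampler also fails once $\eta>4b/(\varepsilon_0\beta)$.

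## 4 Discussion and Conclusion

In hardness weighted sampling the divergence has two roles. It defines the robust objective, and it decides how long an easy example is ignored. The second role imposes a sharp condition: the waiting time may grow at most linearly in the loss gap. The softmax violates this condition, and the reverse KL sampler meets it with equality.

Our results have limits. Changing $\phi$ changes the objective, and the smoothness bound for the reverse KL objective contains a factor $n$, even with exact losses. The positive results do not cover data augmentation, and we do not know whether the factor $K^2$ is optimal. Theorem 2 is asymptotic. At a small learning rate, a run started near the minimizer may take very long to enter the spiral, and we make no claim about how often this happens in deep learning.

## References

- N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.
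- Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. *NeurIPS*, 2022.
- E. Coleman. Adaptive row selection meets asynchrony in randomized Kaczmarz. arXiv:2607.08313, 2026.
- L. Fidon et al. Distributionally robust deep learning using hardness weighted sampling. *MELBA*, 2022. arXiv:2001.02658.
- D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- M. Jiang, E. Grefenstette and T. Rocktäschel. Prioritized level replay. *ICML*, 2021.
- A. Koloskova, S. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.
- I. Loshchilov and F. Hutter. Online batch selection for faster training of neural networks. *ICLR Workshop*, 2016.
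- R. Mehta, V. Roulet, K. Pillutla and Z. Harchaoui. Distributionally robust optimization with bias and variance reduction. *ICLR*, 2024a.
- R. Mehta, J. Diakonikolas and Z. Harchaoui. DRAGO: primal-dual coupled variance reduction for faster distributionally robust optimization. *NeurIPS*, 2024b.
- H. Namkoong and J. Duchi. Stochastic gradient methods for distributionally robust optimization with f-divergences. *NeurIPS*, 2016.
- Y. Pan et al. Understanding and mitigating the limitations of prioritized experience replay. *UAI*, 2022.
- A. Rybko and A. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Probl. Inf. Transm.*, 1992.
- T. Schaul, J. Quan, I. Antonoglou and D. Silver. Prioritized experience replay. *ICLR*, 2016.
- A. Slivkins and E. Upfal. Adapting to a changing environment: the Brownian restless bandits. *COLT*, 2008.

## Appendix A. Elementary Properties of the Sampler

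The largest probability in (1) lies in $[1/n,1]$, so $0\le\beta(\max_jL_j-\lambda)\le\phi'(n)$. With $g_i=\max_jL_j-L_i$, this gives
$$\tfrac1n\psi(-\beta g_i)\le\bar p_i(L)\le\tfrac1n\psi\big(\phi'(n)-\beta g_i\big).\tag{4}$$
For steep $\phi$ we have $\psi>0$, and inverting $z=\psi(-g)$ gives
$$\lim_{g\to\infty}g\,\psi(-g)=\kappa,\qquad\int_0^\infty\psi(-g)\,dg=\int_0^1|\phi'(z)|\,dz=\phi(0).\tag{5}$$

**Lemma 7.** *For regular losses, $\nabla F$ is $\Lambda$-Lipschitz, and*
$$\mathcal G_T\le\frac{2F_0}{\eta T}+\eta\Lambda G^2+\frac{G^2}T\sum_{t<T}\mathbb E\|p^t-q^t\|_1^2.$$

*Proof.* The Hessian form of the penalty is $\frac n\beta\sum_i\phi''(nq_i)v_i^2$. It is at least $\sigma\|v\|_1^2$ with $\sigma=\rho_n/\beta$. For the reverse KL divergence it equals $\frac1{n\beta}\sum_iv_i^2/q_i^2$, and Cauchy–Schwarz allows $\sigma=1/(n\beta)$. Strong convexity gives $\|\bar p(L)-\bar p(L')\|_1\le\|L-L'\|_\infty/\sigma$. Hence $\nabla F$ is $(M+G^2/\sigma)$-Lipschitz.

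The batch gradient has norm at most $G$. Its conditional mean is $\nabla F(\theta_t)+d_t$, with $\|d_t\|\le G\|p^t-q^t\|_1$. Therefore
$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2+\tfrac\eta2\|d_t\|^2+\tfrac12\Lambda\eta^2G^2.$$
Summing over $t$ concludes the proof. ∎

**Lemma 8.** *Let $\phi$ be steep, $p=\bar p(L)$ and $q=\bar p(L+e)$. There is a set $J$ with $\sum_{i\in J}|q_i-p_i|=\frac12\|q-p\|_1$ such that*
$$|\phi'(nq_i)-\phi'(np_i)|\le\beta|e_i|\qquad\text{for all }i\in J.$$

*Proof.* Let $\lambda$ and $\lambda'$ be the multipliers of $p$ and $q$. By (1), $\phi'(nq_i)-\phi'(np_i)=\beta(e_i-\lambda'+\lambda)$. Take $J=\{i:q_i>p_i\}$ if $\lambda'\ge\lambda$, and $J=\{i:q_i<p_i\}$ otherwise. ∎

## Appendix B. Proof of Theorem 2 and Corollary 3: The Spiral

We first show that every nearly greedy sequence of draws spirals outwards after a suitable start. We then bound the probability of such a sequence and count the returns to a ball.

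### B.1 A deterministic spiral

We pad $u_k$ with zeros to view it in $\mathbb R^d$. With $c=\cos(2\pi/5)\in(0,1)$, we have $\langle u_k,u_{k-1}\rangle=c$ and $u_{k+1}=2cu_k-u_{k-1}$.

Let $\eta_t=\frac\eta b\sum_{i\in I_t}w_{t,i}$. Each update is $-\eta_t$ times a convex combination of the gradients in the batch. Given $t_0$ and $H_0>0$, define the *clock*
$$S_t=H_0+\sum_{t_0\le j<t}\eta_j.$$
A draw $i\in I_t$ is *nearly greedy* if $L_i^t\ge\max_jL_j^t-\varepsilon_0S_t$.

**Lemma 9.** *There are absolute constants $\varepsilon_0,c_0\in(0,1)$ and $C_0\ge1$ with the following property. Suppose that:*

- *the five losses agree at $0$;*
- *$\|\nabla\ell_k(\theta)+u_k\|\le\varepsilon_0$ whenever $\|\theta\|\le B$, where $2C_0H_0\le B\le\infty$;*
- *$\|\theta_{t_0}\|\le\varepsilon_0H_0$, $0<\eta_t\le\varepsilon_0H_0$ and $\sum_t\eta_t=\infty$.*

*Then there is a finite sequence of batches, called the script, that starts at $t_0$ and ends at a time $t_1$ with $S_{t_1}\le C_0H_0$. If the script is followed, $t\ge t_1$, $2S_t\le B$, and all draws in $[t_1,t)$ are nearly greedy, then*
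$$\max_k\langle u_k,\theta_t\rangle\ge c_0S_t.$$

*Proof.* By induction, $\|\theta_t\|\le2S_t$ as long as $2S_t\le B$. Let $m_k=\ell_k(0)-L_k$ be the *stale margin* of example $k$. Drawing $k$ at time $t$ sets $m_k$ to $\langle u_k,\theta_t\rangle$, up to an error of $2\varepsilon_0S_t$. A nearly greedy draw has stale margin within $\varepsilon_0S_t$ of the smallest. We choose $\varepsilon_0$ last, and no implied constant depends on it.

**Step 1: an expanding cone.** Define a linear map on $\mathbb R^5$ by
$$A(h_0,h_1,h_2,h_3,V)=\big(h_1,\ h_2,\ h_3,\ h_0+cV,\ (1-c)(h_0+h_1)+cV\big).$$
Its matrix is nonnegative and irreducible, with a positive diagonal entry. Its row sums are $1,1,1,1+c,2-c$. By the Perron–Frobenius theorem, it has a simple, strictly dominant eigenvalue $\mu>1$. The corresponding eigenvector is $v^*=(1,\mu,\mu^2,\mu^3,V^*)$, with $V^*>0$ and $1+cV^*=\mu^4$.

Let $f$ be the left eigenvector with $f(v^*)=1$. Choose a norm $|\cdot|$ on $\ker f$ in which $A$ has operator norm less than $\mu$. Put
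$$\mathcal C=\{Hv^*+w:\ H>0,\ w\in\ker f,\ |w|\le\zeta H\}.$$
We fix $\zeta>0$ small enough that the following holds for some constants $c_1,C_1>0$. For $v=(h_0,h_1,h_2,h_3,V)\in\mathcal C$ and $H=f(v)$, we have $h_0\ge H/2$, and the six numbers
$$h_0-V<h_0<h_1<h_2<h_3<h_0+cV\tag{6}$$
lie in $[-C_1H,C_1H]$ with consecutive gaps of at least $c_1H$. This is possible because the inequalities are strict at $v^*$.

Let $\mu_1=(1+\mu)/2$. By the choice of norm, there is an $\varepsilon_1>0$ such that
$$v\in\mathcal C,\quad\|v'-Av\|_\infty\le\varepsilon_1f(v)\quad\Longrightarrow\quad v'\in\mathcal C,\quad f(v')\ge\mu_1f(v).\tag{7}$$

Let $C_2=\max\{C_0,\,3C_1/(\mu_1-1)\}$, where $C_0$ comes from Step 3 and depends only on $v^*$. We call $t$ a *turn* of type $k$ and size $H$ if:

- examples $k-1$ and $k$ have age at most $2$;
- the vector $v=(m_{k-1},\,m_{k+1},\,m_{k+2},\,m_{k+3},\,m_{k-1}-m_k)$ lies in $\mathcal C$;
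- $f(v)=H$ and $S_t\le C_2H$.

**Step 2: each turn leads to a larger one.** Start at a turn with $v=(h_0,h_1,h_2,h_3,V)$, and suppose the draws are nearly greedy. Let $x$ be the clock time elapsed since the turn, and write $\approx$ for equality up to $O(\varepsilon_0H)$.

Suppose that $x\le3C_1H$ and that at most two batches since the turn contained an index other than $k$. Then the displacement of $\theta$ is $\approx xu_k$, and
$$m_k\approx\langle u_k,\theta\rangle\approx h_0-V+x,\qquad\langle u_{k-1},\theta\rangle\approx h_0+cx.\tag{8}$$

While only $k$ has been drawn, the other stale margins are $h_0,\dots,h_3$. For small $\varepsilon_0$, the gaps in (6) allow only $k$ and $k-1$ to be drawn. Drawing $k-1$ requires $m_k\ge h_0-\varepsilon_0S_t$, and drawing $k$ requires $m_k\le h_0+\varepsilon_0S_t$. So the first batch containing $k-1$ occurs at $x\approx V$. It records $m_{k-1}\approx h_0+cV$, which is now the largest stale margin.

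The smallest stale margin other than $m_k$ is then $m_{k+1}=h_1$. By the same argument, only $k$ is drawn until a batch containing $k+1$ occurs, at $x\approx V+h_1-h_0\le2C_1H$. In particular, (8) applies throughout. After this batch, examples $k$ and $k+1$ have age at most $2$, and $m_k\approx h_1$. Since $u_{k+1}=2cu_k-u_{k-1}$,
$$m_k-m_{k+1}\approx h_1-2ch_1+h_0+c(V+h_1-h_0)=(1-c)(h_0+h_1)+cV.$$

The vector $v'$ of type $k+1$ is therefore $\approx Av$. For small $\varepsilon_0$, (7) gives $v'\in\mathcal C$ and $f(v')\ge\mu_1H$. The clock is at most $(C_2+3C_1)H\le C_2\mu_1H$, so we have reached a new turn. Between the two turns, (8) gives
$$\langle u_{k-1},\theta_t\rangle\ge H/4\ge c_0S_t,\qquad c_0:=\frac1{4(C_2+3C_1)}.$$

**Step 3: the script.** To *run $k$ for time $x$* means to use batches made of copies of $k$ until the clock has advanced by at least $x$. Let $y$ be the point of the plane with $\langle u_0,y\rangle=H_0$ and $\langle u_1,y\rangle=(1-V^*)H_0$. It is a nonnegative combination of two adjacent $u_j$, with coefficients $O(H_0)$. Running these two examples brings $\theta$ to $y+O(\varepsilon_0H_0)$.

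Then, for $k=1,2,3$ in order and with $H=\mu^{k-1}H_0$:

1. run $k$ for time $V^*H$;
2. use one batch of copies of $k-1$;
3. run $k$ for time $(\mu-1)H$;
4. use one batch of copies of $k+1$.

These are the moves of Step 2 for $v=Hv^*$. The same computation shows that, up to $O(\varepsilon_0H_0)$, they leave
$$(m_3,\,m_0,\,m_1,\,m_2,\,m_3-m_4)=\mu^3H_0\,v^*.$$
The final clock is at most $C_0H_0$ for an absolute $C_0$. For small $\varepsilon_0$, this is a turn of type $4$ and size at least $H_0$. Repeating Step 2 proves the lemma. ∎

### B.2 The probability of a long spiral

The linear losses satisfy the gradient hypothesis of Lemma 9 with $B=\infty$. For the logistic losses,
$$-\nabla\ell_k(\theta)=\Big(1-\tanh\frac{\langle z_k,\theta\rangle}{2s}\Big)z_k,$$
so the hypothesis holds with $B=\varepsilon_0s/2$. On that ball the factor in parentheses is at least $1/2$.

Put $\eta_-=\eta w_{\min}$ and $\eta_+=\eta w_{\max}$, and fix $\varrho>\max(r,\|\theta_0\|)$. Call $t$ *settled* if $\theta_t$ and the five points $\theta_{t-a_k^t}$ all have norm at most $\varrho$. Choose $H_0$ so large that
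$$\varepsilon_0H_0\ge\max(\varrho,\eta_+),\qquad c_0H_0>\varrho,\qquad\psi\big(\phi'(5)-\beta\varepsilon_0H_0\big)\le\tfrac12.$$
Let $\tau\ge1$ be an integer with $2(C_0H_0+\eta_+\tau)\le B$. Call a settled time $t_0$ *successful* if the batches follow the script from $t_0$ and are then nearly greedy until $t_0+\tau$.

The script has at most $N=\lceil C_0H_0/\eta_-\rceil$ batches. During the script, all stale losses are within $O(H_0)$ of one another. By the lower bound in (4), its conditional probability is at least some $\pi_0>0$, independent of $t_0$, of the past and of $s$.

Now consider a draw at time $t_0+j$. By the upper bound in (4) and the choice of $H_0$, it fails to be nearly greedy with conditional probability at most $\min\{\frac12,\psi(-\beta\varepsilon_0\eta_-j)\}$. Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, a settled time is successful with conditional probability at least
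$$\pi_0\exp\Big(-2b\sum_{j<\tau}\psi(-\beta\varepsilon_0\eta_-j)\Big).\tag{9}$$
By (5), the sum is $\big(\kappa/(\beta\varepsilon_0\eta_-)+o(1)\big)\log\tau$. The hypothesis on $\kappa$ therefore makes (9) at least $\pi_1\tau^{-1/2}$, with $\pi_1>0$ independent of $\tau$ and $s$.

### B.3 Proof of parts 1 and 2

If $t_0$ is successful, Lemma 9 shows that no time in $[t_0+N,t_0+\tau]$ is settled. So any $\tau$ consecutive times include at most $N$ successful ones. Writing $Q_T$ for the number of settled times before $T$, we obtain
$$\mathbb E\,Q_T\le\frac N{\pi_1}\sqrt\tau\,\Big(\frac T\tau+1\Big).\tag{10}$$

For the linear losses, take $\tau=T$. Then $\sum_j2^{-j}\,\mathbb E\,Q_{2^j}<\infty$. Since $Q_T$ is monotone, $Q_T/T\to0$ almost surely. For the logistic losses, $\tau$ may tend to infinity with $s$, so $\lim_s\limsup_T\mathbb E\,Q_T/T=0$.

It remains to count the unsettled times with $\|\theta_t\|\le r$. A real relation $\sum_k\alpha_kz_k=0$ forces the discrete Fourier coefficients of $\alpha$ at $\pm1,\pm2$ to vanish, so $\alpha$ is constant. Hence any four of the $z_k$ are linearly independent. There are therefore unit vectors $y_j$ and a $\gamma_0>0$ with $\langle y_j,z_k\rangle\ge\gamma_0$ for all $k\ne j$.

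Consider a maximal interval of times in $[0,T)$ during which $\|\theta_t\|\le\varrho$. If it starts at $0$, all its times are settled. Otherwise, at any unsettled time of the interval, some example $j$ has not been drawn since the interval began. While $j$ is not drawn, $\langle y_j,\theta\rangle$ increases by at least $\gamma_0\eta_-/2$ per iteration. So the interval contains at most $5(1+4r/(\gamma_0\eta_-))$ unsettled times with $\|\theta_t\|\le r$.

If the interval contains any such time, its length is at least $(\varrho-r)/(3\eta_+)$, because each step has norm at most $3\eta_+$. The fraction of these times in $[0,T)$ is thus at most
$$\frac{15\eta_+\big(1+4r/(\gamma_0\eta_-)\big)}{\varrho-r}.$$
Letting $\varrho\to\infty$ after the other limits proves parts 1 and 2. ∎

### B.4 Proof of part 3 and of Corollary 3

If $\phi(0)<\infty$, the series in (9) converges by (5). So with positive probability, time $0$ is successful with $\tau=\infty$. On this event, $\|\theta_t\|\ge c_0S_t\ge c_0\eta_-t$ for all large $t$.

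For the KL divergence with decreasing learning rates, $\psi=\exp$ and $S_t$ is at least a constant times $t^{1-a}$. The failure probabilities from (4) are again summable, and the same argument applies.

For Corollary 3, take the points $z_k=(u_k,\gamma)\in\mathbb R^3$ with label $+1$, where $\gamma=\min(\varepsilon_0,c_0/10)$. The vector $(0,0,1)$ classifies them all correctly. The preceding argument gives, with positive probability, $\max_k\langle u_k,\theta_t\rangle\ge c_0S_t$ for all large $t$. Since $\sum_ku_k=0$ and $\|\theta_t\|\le2S_t$,
$$\min_k\langle z_k,\theta_t\rangle\le-c_0S_t/4+2\gamma S_t<0.\qquad∎$$

## Appendix C. Proof of Theorem 4: Convergence with a Barrier

Since $\kappa>0$, the function $\phi$ is steep, and there is an $x_0\in(0,r]$ such that $x(\phi'(r)-\phi'(x))\ge\min(\kappa,1)/2$ for all $x<x_0$. In the definition of $\omega(r)$, the case $x<x_0$ forces $y>r$, so this bound applies. The case $x\ge x_0$ gives a value of at least $x_0\rho_nr$. Hence $\omega(r)>0$.

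Let $i_t$ be the first index of $I_t$. The ages satisfy $\sum_ia_i^{t+1}\le\sum_ia_i^t+n-a_{i_t}^t$, so $\sum_{t<T}a_{i_t}^t\le nT$. Since $|e_i^t|\le\eta G^2a_i^t$,
$$\frac1T\sum_{t<T}\mathbb E\sum_ip_i^t|e_i^t|\le n\eta G^2.\tag{11}$$

Suppose $\|p^t-q^t\|_1>2r$. The set $J$ of Lemma 8 then contains an index with $|nq_i^t-np_i^t|\ge r$. For this index, $p_i^t|e_i^t|\ge\omega(r)/(n\beta)$. By (11) and Markov's inequality, the time average of $\mathbb P(\|p^t-q^t\|_1>2r)$ is at most $n^2\beta\eta G^2/\omega(r)$. We conclude with Lemma 7 and $\|p^t-q^t\|_1\le2$. ∎

## Appendix D. Proof of Theorem 5 and Corollary 6: The Reverse KL Sampler

Refreshing one example changes $\lambda$, and so changes the probabilities of all the others. We show that, with high probability, an example is drawn before its probability can double.

### D.1 A supermartingale

For each example $i$ and time $k$, let
$$Y_i^k=\sum_{j\in I_k}\frac{p_i^kp_j^k}{\|p^k\|^2}.$$
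Since $e^{x/4}\le1+x/2$ on $[0,1]$, a single draw $j\sim p$ satisfies
$$\mathbb E\Big[\mathbf 1_{j\ne i}\exp\frac{p_ip_j}{4\|p\|^2}\Big]\le\sum_{j\ne i}p_j\Big(1+\frac{p_ip_j}{2\|p\|^2}\Big)\le1-\frac{p_i}2.$$
The draws in a batch are independent. So for fixed $i$ and $t_0$, the process
$$W_t=\prod_{t_0\le k<t}\mathbf 1_{i\notin I_k}\exp\Big(\frac{p_i^k}2+\frac{Y_i^k}4\Big)$$
is a nonnegative supermartingale with $W_{t_0}=1$.

Apply Ville's maximal inequality and a union bound over $i$ and $t_0<T$. With probability at least $1-nTe^{-K}$, whenever $i$ is not drawn during $[t_0,t)$ and $t\le T$,
$$\sum_{t_0\le k<t}p_i^k\le2K\qquad\text{and}\qquad\sum_{t_0\le k<t}Y_i^k\le4K.\tag{12}$$
We work on this event, and put $\xi=5Kn\beta\delta\le1/(8K)$.

### D.2 Proof of Theorem 5

We prove $\max_ip_i^ta_i^t\le5K$ by induction on $t$. At $t=0$ all ages vanish. Assume the bound at all times $k<t$. Since $|e_j^k|\le\delta a_j^k$, at those times
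$$n\beta\,p_j^k|e_j^k|\le\xi\qquad\text{for all }j.\tag{13}$$

Fix $k<t$ and let $y=n\beta(\lambda^k-\lambda^{k+1})$. By (3),
$$\frac1{p_j^{k+1}}=\frac1{p_j^k}-y-n\beta e_j^k\,\mathbf 1_{j\in I_k}.$$
Convexity of $x\mapsto1/x$ gives
$$p_j^{k+1}\ge p_j^k+(p_j^k)^2\big(y+n\beta e_j^k\,\mathbf 1_{j\in I_k}\big).$$
Summing over $j$ and using (13), we get $y\|p^k\|^2\le\xi\sum_{j\in I_k}p_j^k$. Hence, for $i\notin I_k$,
$$\frac{p_i^k}{p_i^{k+1}}=1-p_i^ky\ge1-\xi Y_i^k.\tag{14}$$

Now fix $i$, and let $t_0\le t$ be minimal such that $i$ is not drawn during $[t_0,t)$. Then $a_i^t\le t-t_0+1$. Multiplying the inequalities (14) and using (12), for $t_0\le k<t$,
$$p_i^k/p_i^t\ge1-4K\xi\ge\tfrac12.$$
The first bound in (12) then gives $(t-t_0)p_i^t\le4K$. So $p_i^ta_i^t\le4K+1\le5K$, which completes the induction. In particular, (13) holds at all times up to $T$.

Finally, $\phi'(z)=1-1/z$, so Lemma 8 and (13) give
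$$|q_i^t-p_i^t|\le n\beta\,p_i^t|e_i^t|\,q_i^t\le\xi q_i^t\qquad\text{for }i\in J.$$
Hence $\|p^t-q^t\|_1\le2\xi$. ∎

### D.3 Proof of Corollary 6

Take $\delta=\eta G^2$. The event (12) fails with probability at most $1/(4T)$. Therefore
$$\mathbb E\|p^t-q^t\|_1^2\le100K^2(n\beta\delta)^2+\frac1T\le\frac52n\beta\eta G^2+\frac1T.$$
Lemma 7 and $n\beta G^2\le\Lambda$ give part 1.

For part 2, (3) and (13) show that on the event (12),
$$0\le\lambda^t+\frac1\beta-\ell_i(\theta_t)\le\frac{1+\xi}{n\beta p_i^t}\qquad\text{for all }i.$$
Averaging with the weights $p^t$ gives $\Phi(\theta_t)\le\langle p^t,\ell(\theta_t)\rangle+2/\beta$. So, for a minimizer $\theta^*$ of $\Phi$,
$$\Phi(\theta_t)-\Phi(\theta^*)\le\langle p^t,\ell(\theta_t)-\ell(\theta^*)\rangle+2/\beta.$$
Outside the event, this holds with $2GD$ in place of $2/\beta$.

By convexity and nonexpansiveness of the projection,
$$2\eta\,\mathbb E\langle p^t,\ell(\theta_t)-\ell(\theta^*)\rangle\le\mathbb E\|\theta_t-\theta^*\|^2-\mathbb E\|\theta_{t+1}-\theta^*\|^2+\eta^2G^2.$$
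Summing over $t<T$ and applying Jensen's inequality concludes the proof. ∎
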